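\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\T}{^{\rm T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\supp}{supp}

\title{\bf Stability of split equality and split feasibility problems
under perturbations with an arbitrary sparsity pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\noindent{\bf Abstract.}
We determine which solutions of a split equality or split feasibility problem survive small changes of an arbitrarily prescribed set of matrix entries. The constraint sets are any closed convex sets, and no constraint qualification is imposed. A finite reduction, which iterates the dual test of Huong, Xu and Yen, singles out a set of coordinates. A solution persists if and only if it vanishes on these coordinates, and it then persists at a Lipschitz rate. For bounded or polyhedral sets, mere solvability of all nearby problems forces such a solution to exist. We obtain the exact Lipschitz modulus of the solution map at every solution. For polyhedral data we obtain polynomial-time tests, which extend Robinson's characterizations of stable linear systems and linear programs to every sparsity pattern. Deciding whether all nearby problems are solvable becomes co-NP-hard once entries may be tied in pairs. Finally, if the $r$ uncertain entries are independent random variables with densities at most $\phi$, then the probability that entrywise changes of size $\varepsilon$ can alter solvability is at most $5r\phi\varepsilon$. This bound holds for all sets and all patterns, and it is optimal up to the constant.
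\end{quote}

\section{Introduction}

Given nonempty closed convex sets $C\subset\R^n$, $Q\subset\R^m$ and a matrix $A\in\R^{m\times n}$, the \emph{split feasibility problem} (SFP) of Censor and Elfving~\cite{CE} asks for a point $x$ with
$$x\in C,\qquad Ax\in Q.$$
Given $A\in\R^{l\times n}$ and $B\in\R^{l\times m}$, the \emph{split equality problem} (SEP) of Moudafi~\cite{Mou} asks for a pair $(x,y)$ with
$$x\in C,\quad y\in Q,\qquad Ax=By.$$
These models are used in image reconstruction and radiation therapy planning. They also contain all finite systems of linear equations and inequalities.

Their stability analysis was begun by Huong, Xu and Yen~\cite{HXY}, who start from two questions about slightly inexact data:
\begin{itemize}
\item[(i)] \emph{Do all nearby problems remain solvable?}
\item[(ii)] \emph{Do they have solutions close to a given solution?}
\end{itemize}
They proved that the solution map of (SEP) is Lipschitz-like at a nonzero solution $(\bar x,\bar y)$ if and only if
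\begin{equation}\label{HXY}
(\bar A\T)^{-1}\big(-N(\bar x;C)\big)\cap(\bar B\T)^{-1}\big(N(\bar y;Q)\big)=\{0\}.
\end{equation}
They showed that necessity fails at the zero solution, and they needed a separate necessity proof for (SFP), where $B$ is the identity and is not perturbed. Right-hand sides and nonconvex sets were added in~\cite{HXY2}. Uderzo~\cite{Ud} gave sufficient conditions for general parameterizations.

The necessity of \eqref{HXY} was proved for perturbations of all entries. In applications, most entries are exact: a ray that misses a pixel contributes the entry $0$, and a slack variable has the coefficient $1$. If the image is nonnegative and one ray measures zero, then \eqref{HXY} fails, yet the problem may be stable under all errors in the nonzero entries (Example~\ref{ex-ray}). Such degeneracy is common. Ord\'o\~nez and Freund~\cite{OF} found that about $70\%$ of the NETLIB linear programs are ill-posed when all data may change.

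We therefore let an \emph{arbitrary} set $E$ of entries vary and keep the others fixed. The difficulty is that an uncertain entry has no effect on a solution whose corresponding coordinate is zero. The parameterization need not be ample, and the usual multiplier conditions are then only sufficient. The zero solution in~\cite{HXY} is the extreme case of this. In general, an instability may appear only at an arbitrarily high order (Example~\ref{ex-chain}). Our results are as follows.
\begin{itemize}
\item[(a)] Repeating the test \eqref{HXY} at most $l$ times produces a set of coordinates. The answer to (ii) is positive exactly for the solutions vanishing on these coordinates, and the rate is then Lipschitz. For bounded or polyhedral sets, the answer to (i) is positive exactly when such a solution exists (Theorem~\ref{thm-core}).
\item[(b)] The same reduction gives the exact Lipschitz modulus at every solution (Theorem~\ref{thm-lip}).
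\item[(c)] If only the entries in $E$ carry random noise, the distance to a change of solvability obeys a sharp tail bound that depends on $E$ only through its size, and not at all on the sets (Theorem~\ref{thm-random}).
\item[(d)] For rational polyhedral data, questions (i) and (ii), Lipschitz-likeness, and the stability of a linear program are decidable in polynomial time. If a parameter may occupy two entries, question (i) is co-NP-hard (Theorems~\ref{thm-sfp}--\ref{thm-hard}).
\end{itemize}

For unrestricted perturbations, stable linear systems and linear programs were characterized by Robinson~\cite{Rob75,Rob77}. For restricted perturbations, there are sufficient conditions based on constant rank, going back to~\cite{DFS}, and on first- and second-order analysis~\cite{GM}. Filipowski~\cite{Fil} studied algorithms for linear programs with approximate data and known zeros. Pe\~na~\cite{Pen} and Lewis~\cite{Lew} characterized the structured distance to the loss of surjectivity of a conic system. That distance is zero for degenerate systems, which are our main concern. Robustness on a box of prescribed size is NP-hard already for nonsingularity~\cite{PR}. We know of no earlier necessary and sufficient condition for (i), (ii) or Lipschitz-likeness that covers every pattern. Our reduction resembles facial reduction~\cite{BW}, but it passes to subsets that need not be faces, and it may discard solutions.

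Result (c) belongs to smoothed analysis, for which Spielman and Teng~\cite{ST} proposed zero-preserving and relative noise as more realistic models. Earlier bounds on the distance to ill-posedness, for linear programs~\cite{DST} and, in the average case, for general cones~\cite{AB}, randomize every entry. Cheung and Cucker~\cite{CC} treated sparse noise for determinants, inverses and square linear systems. Our proof uses the Oettli--Prager decomposition~\cite{OP} of the solution set of an interval system into convex pieces. It leads to an inequality of Steiner type, in the spirit of the tube estimates by Vitushkin variations~\cite{YC}.

Section~\ref{sec-pre} collects the known results that we use. Sections~\ref{sec-sep} and~\ref{sec-sfp} treat (SEP) and (SFP), and Section~\ref{sec-con} concludes.

Vectors carry the Euclidean norm and matrices the Frobenius norm. We write $[l]=\{1,\dots,l\}$ and $\supp\lambda=\{i:\lambda_i\ne0\}$. The symbol $M_I$ denotes the rows of $M$ indexed by $I$, and $z_J$ the coordinates of $z$ indexed by $J$. The distance to the empty set is $+\infty$. Upper and lower limits at a point include the value at that point.

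\section{Preliminaries}\label{sec-pre}

Let $\Phi$ be a set-valued map with closed graph between Euclidean spaces, and let $\bar z\in\Phi(\bar p)$. We say that $\bar z$ \emph{persists} if $\dist(\bar z,\Phi(p))\to0$ as $p\to\bar p$. The map $\Phi$ is \emph{Lipschitz-like} at $(\bar p,\bar z)$ if there are $\ell\ge 0$ and neighborhoods $U$ of $\bar p$ and $U'$ of $\bar z$ such that
$$\dist(z,\Phi(p'))\le\ell\|p'-p\|\qquad\text{for all }p,p'\in U,\ z\in\Phi(p)\cap U'.$$
The infimum of such $\ell$ is the modulus $\lip\Phi(\bar p,\bar z)$, which is $+\infty$ if there is none. By $N(z;Z)$ we denote the limiting normal cone. For convex $Z$ it is the normal cone of convex analysis.

\begin{theorem}[Robinson {\cite{Rob75,Rob76}}, Hoffman {\cite{Hof}}]\label{thm-RH}
Let $Z\subset\R^d$ be closed and convex, let $\bar L$ be a linear map from $\R^d$ to a Euclidean space $V$, and let $\bar z\in Z\cap\ker\bar L$.
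\begin{itemize}
\item[\rm(a)] If $\bar L(Z)$ is a neighborhood of $0$ in $V$, there is $\gamma>0$ with $\dist(z,Z\cap\ker L)\le\gamma\|Lz\|$ for all $z\in Z$ near $\bar z$ and all linear maps $L:\R^d\to V$ near $\bar L$.
\item[\rm(b)] If $Z$ is polyhedral, there is $h>0$ with $\dist(z,Z\cap\ker\bar L)\le h\|\bar Lz\|$ for all $z\in Z$.
\end{itemize}
\end{theorem}

\begin{theorem}[see {\cite{Mor}} and {\cite[Theorems 9.40 and 6.14]{RW}}]\label{thm-M}\leavevmode
\begin{itemize}
\item[\rm(a)] $\lip\Phi(\bar p,\bar z)=\sup\{\|p^*\|:(p^*,z^*)\in N((\bar p,\bar z);\gph\Phi),\ \|z^*\|\le1\}$.
\item[\rm(b)] Let $X$ be closed and convex, let $F$ be a $C^1$ map into a Euclidean space $V$, and let $w\in X\cap F^{-1}(0)$. If $-\nabla F(w)^*\lambda\in N(w;X)$ holds only for $\lambda=0$, then
$$N\big(w;X\cap F^{-1}(0)\big)=\nabla F(w)^*V+N(w;X).$$
\end{itemize}
\end{theorem}

We also use the fact that a linear image of a compact set or of a polyhedron is closed.

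\section{Split Equality Problems}\label{sec-sep}

Put $d=n+m$, $z=(x,y)$, $K=C\times Q$ and $M=[A,\,-B]$. Then (SEP) reads $z\in K$, $Mz=0$. The product structure will play no role, so in this section $K$ may be any closed convex subset of $\R^d$.

Fix $\bar M\in\R^{l\times d}$ and a nonempty \emph{pattern} $E\subset[l]\times[d]$ of uncertain entries. The admissible matrices and the solution map are
$$\cM=\{M:M_{ij}=\bar M_{ij}\text{ for }(i,j)\notin E\},\qquad S(M)=\{z\in K:Mz=0\}\quad(M\in\cM).$$
We identify $\cM$ with $\R^E$ and call $M$ \emph{solvable} if $S(M)\neq\emptyset$. Let $J_i=\{j:(i,j)\in E\}$. For $I\subset[l]$, put $J(I)=\bigcup_{i\in I}J_i$ and
$$K_I=\{z\in K:\ z_{J(I)}=0,\ \bar M_Iz=0\},\qquad S_I(M)=S(M)\cap K_I,$$
$$V_I=\{\lambda\in\R^l:\ \lambda_i=0\text{ for }i\in I\}.$$
On $K_I$, the equations indexed by $I$ hold whatever values the uncertain entries take. Thus $M(K_I)\subset V_I$ for all $M\in\cM$, and $K_I$ does not change if $\bar M$ is replaced by another member of $\cM$.

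A \emph{multiplier} for $(M,I)$ is a nonzero $\lambda\in V_I$ such that
\begin{equation}\label{mult}
\langle\lambda,Mz\rangle\ge0\qquad\text{for all }z\in K_I.
\end{equation}
For any $z_0\in S_I(M)$, condition \eqref{mult} is equivalent to $-M\T\lambda\in N(z_0;K_I)$. We call $I$ \emph{terminal} for $M$ if there is no multiplier for $(M,I)$.

\medskip\noindent\textbf{Reduction.} \emph{Start with $I=\emptyset$. As long as $(M,I)$ has a multiplier $\lambda$, replace $I$ by $I\cup\supp\lambda$.}
\medskip

The reduction stops after at most $l$ steps. By Lemma~\ref{lem-term} below, the final set $I(M)$ does not depend on the multipliers chosen. Define the \emph{core} of the problem by
$$S^\circ(M)=S_{I(M)}(M)=\{z\in S(M):\ z_j=0\text{ for all }j\in J(I(M))\},$$
and write $\bar I=I(\bar M)$. Our first theorem answers questions (i) and (ii).

\begin{theorem}\label{thm-core}\leavevmode
\begin{itemize}
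\item[\rm(a)] Let $W$ be a closed convex set such that $K\cap W$ is bounded or polyhedral, and let $\delta>0$. If $S(M)\cap W\ne\emptyset$ for all $M\in\cM$ with $\|M-\bar M\|<\delta$, then $S_{\bar I}(M)\cap W\ne\emptyset$ for the same matrices. In particular, $S^\circ(\bar M)\cap W\neq\emptyset$.
\item[\rm(b)] A solution $\bar z\in S(\bar M)$ persists if and only if $\bar z\in S^\circ(\bar M)$. In that case $S_{\bar I}$ is Lipschitz-like at $(\bar M,\bar z)$, and so $\dist(\bar z,S(M))=O(\|M-\bar M\|)$.
\item[\rm(c)] If $K$ is bounded or polyhedral, then all $M\in\cM$ near $\bar M$ are solvable if and only if $S^\circ(\bar M)\ne\emptyset$.
\end{itemize}
\end{theorem}

For $z\in S^\circ(M)$, put
$$\kappa(M,z)=\sup\Big\{\Big(\sum_{(i,j)\in E}\lambda_i^2z_j^2\Big)^{1/2}:\ \lambda\in V_{I(M)},\ \dist\big(-M\T\lambda,N(z;K_{I(M)})\big)\le1\Big\}.$$
For $z\in S(M)\setminus S^\circ(M)$, put $\kappa(M,z)=+\infty$.

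\begin{theorem}\label{thm-lip}
Let $\bar z\in S(\bar M)$.
\begin{itemize}
\item[\rm(a)] One has
\begin{equation}\label{modulus}
\lip S(\bar M,\bar z)=\limsup_{(M,z)\to(\bar M,\bar z),\ z\in S(M)}\kappa(M,z).
\end{equation}
\item[\rm(b)] If $S$ is Lipschitz-like at $(\bar M,\bar z)$, then
\begin{equation}\label{full}
S^\circ(\bar M)=S(\bar M).
\end{equation}
The converse holds if, for every $i$ with $J_i\ne\emptyset$, some $z\in S(\bar M)$ has $z_{J_i}\ne0$.
\item[\rm(c)] If $K$ is polyhedral, then $S$ is Lipschitz-like at $(\bar M,\bar z)$ if and only if \eqref{full} holds. This is also equivalent to the existence of $\gamma'>0$ with
\begin{equation}\label{EB}
\dist(z,S(M))\le\gamma'\|Mz\|\quad\text{for all }z\in K\text{ near }\bar z\text{ and }M\in\cM\text{ near }\bar M.
\end{equation}
\end{itemize}
\end{theorem}

The third theorem estimates the typical size of the neighborhood in question (i).

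\begin{theorem}\label{thm-random}
Let $M\in\cM$ be a random matrix whose entries $M_e$, $e\in E$, are independent and have densities bounded by $\phi_e$. Let $\varepsilon_e>0$. The (outer) probability that the box
$$\{M'\in\cM:\ |M'_e-M_e|\le\varepsilon_e\text{ for all }e\in E\}$$
contains both a solvable and an unsolvable matrix is at most $5\sum_{e\in E}\phi_e\varepsilon_e$.
\end{theorem}

\begin{remark}
Condition \eqref{HXY} says that $(\bar M,\emptyset)$ has no multiplier, that is, $\bar I=\emptyset$. If it fails and every entry is uncertain, then $J(\bar I)=[d]$ and the core is contained in $\{0\}$. Hence Theorems~\ref{thm-core} and~\ref{thm-lip} contain \cite[Theorem~3.1]{HXY} and explain the exceptional role of the zero solution there.
\end{remark}

\begin{remark}
Other perturbations can be put in our form by adding variables. A right-hand side is a column multiplying a coordinate fixed at $1$. Uncertain linear inequalities describing $C$ or $Q$ become rows of $M$ after slack variables are introduced. A rank-one term $p\,uv\T$ is replaced by the variables $s=\langle v,z\rangle$ and $w=ps$.
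\end{remark}

\begin{remark}
For relative Gaussian noise $M_e=\bar M_e(1+\sigma g_e)$ on the nonzero entries, with $\varepsilon_e=\varepsilon|\bar M_e|$, the bound in Theorem~\ref{thm-random} is at most $2|E|\varepsilon/\sigma$.

The theorem also shows that $S^\circ(M)=S(M)$ for almost every $M\in\cM$. Indeed, apply it to $K\cap W$, where $W$ is a closed ball with rational center and radius, and let $\varepsilon_e\to0$. It follows that the boundary of $\{M:S(M)\cap W\ne\emptyset\}$ is a null set. Outside these countably many boundaries, every solution persists.
\end{remark}

Two examples show how the reduction works.

\begin{example}\label{ex-ray}
Let $C=\R^3_+$, $Q=\{(0,1)\}$, let $B$ be the identity, and let
$$\bar A=\begin{pmatrix}1&0&0\\1&1&1\end{pmatrix}.$$
The solutions are $x=(0,t,1-t)$, $0\le t\le1$. Since $\lambda=(1,0)$ is a multiplier, \eqref{HXY} fails. If $E$ consists of the nonzero positions of $\bar A$, then $\bar I=\{1\}$ and $J(\bar I)=\{1\}$, so $S$ is Lipschitz-like at every solution. If $(1,2)$ is added to $E$, nearby problems remain solvable, but only $x=(0,0,1)$ persists. If $(1,3)$ is added as well, the core is empty, and there are unsolvable problems arbitrarily close to the given one.
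\end{example}

\begin{example}\label{ex-chain}
Let $K=\{1\}\times\R^{l-1}\times\R_+$, with coordinates $z_0,\dots,z_l$. Consider the equations $z_i=p_iz_{i-1}$, $i\in[l]$, where the $p_i$ are uncertain with nominal value $0$. The reduction adds the rows $l,l-1,\dots,1$ one at a time and ends with an empty core. Indeed, the system is solvable exactly when $p_1\cdots p_l\ge0$. The instability is of order $l$, and no change of fewer than $l$ entries reveals it.
\end{example}

The proofs of Theorems~\ref{thm-core} and~\ref{thm-lip} have two ingredients. The reduced problem satisfies Robinson's condition, and no step of the reduction destroys solvability near $\bar M$. We establish these facts in turn.

\begin{lemma}\label{lem-term}
Every run of the reduction for $M$ ends at the smallest terminal set. If $I$ is terminal for $M$ and $K_I\ne\emptyset$, then $M(K_I)$ is a neighborhood of $0$ in $V_I$.
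\end{lemma}

\begin{proof}
Let $I\subset I'$ with $I'$ terminal, and let $\lambda$ be a multiplier for $(M,I)$. Let $\lambda'$ be the orthogonal projection of $\lambda$ onto $V_{I'}$. For $z\in K_{I'}\subset K_I$ we have $\langle\lambda',Mz\rangle=\langle\lambda,Mz\rangle\ge0$. Hence $\lambda'=0$, that is, $\supp\lambda\subset I'$. So the reduction stays inside every terminal set, which proves the first assertion. If the second assertion failed, separating $0$ from the convex set $M(K_I)$ in $V_I$ would give a multiplier.
\end{proof}

\begin{lemma}\label{lem-mod}
If $I=I(M)$ and $z\in S^\circ(M)$, then $\lip S_I(M,z)=\kappa(M,z)<\infty$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $V_I$. By Lemma~\ref{lem-term}, Theorem~\ref{thm-RH}(a) applies to $K_I$ and $\Pi M$. For $M',M''\in\cM$ near $M$ and $z'\in S_I(M')$ near $z$, it gives
$$\dist(z',S_I(M''))\le\gamma\|M''z'\|\le\gamma\|z'\|\,\|M''-M'\|.$$
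So the modulus is finite.

The graph of $S_I$ is the zero set of $F(M',z')=\Pi M'z'$ in $\cM\times K_I$. For $\lambda\in V_I$,
$$\nabla F(M,z)^*\lambda=\big((\lambda_iz_j)_{(i,j)\in E},\,M\T\lambda\big).$$
Since $I$ is terminal, $-M\T\lambda\in N(z;K_I)$ forces $\lambda=0$. By Theorem~\ref{thm-M}(b), the normal cone to the graph consists of the pairs $\big((\lambda_iz_j)_{(i,j)\in E},M\T\lambda+u\big)$ with $\lambda\in V_I$ and $u\in N(z;K_I)$. Theorem~\ref{thm-M}(a) now gives the formula.
\end{proof}

The next lemma is the key step.

\begin{lemma}\label{lem-step}
Let $W$ be as in Theorem~\ref{thm-core}{\rm(a)}, and put $U=\{M\in\cM:\|M-\bar M\|<\delta\}$. Let $\lambda$ be a multiplier for $(\bar M,I)$, and put $I'=I\cup\supp\lambda$. If $S_I(M)\cap W\ne\emptyset$ for all $M\in U$, then $S_{I'}(M)\cap W\ne\emptyset$ for all $M\in U$.
\end{lemma}

\begin{proof}
Put $T=\supp\lambda$, and suppose that $S_{I'}(M)\cap W=\emptyset$ for some $M\in U$. Replacing the rows $M_T$ by $\bar M_T$ keeps $M$ in $U$ and does not change $S_{I'}(M)$. So we may assume that $M_T=\bar M_T$. The convex set
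$$Z=\{z\in K_I\cap W:\ (Mz)_i=0\text{ for all }i\notin T\}$$
is nonempty, and it is compact or polyhedral. Hence its image under the linear map
$$\Lambda z=\Big(\big((\bar Mz)_i\big)_{i\in T},\ (z_j)_{i\in T,\,j\in J_i}\Big)$$
is closed and convex. The image does not contain $0$, because a point $z\in Z$ with $\Lambda z=0$ would lie in $S_{I'}(M)\cap W$. By strict separation, there are numbers $\alpha_i$ and $\beta_{ij}$ such that
$$g(z):=\sum_{i\in T}\Big(\alpha_i(\bar Mz)_i+\sum_{j\in J_i}\beta_{ij}z_j\Big)>0\qquad\text{for all }z\in Z.$$
For small $t>0$, let $M^t$ be obtained from $M$ by adding $t\beta_{ij}/(\lambda_i+t\alpha_i)$ to the entry $(i,j)$ for all $i\in T$ and $j\in J_i$. Since $\lambda_i\ne0$ on $T$, this matrix is well defined and tends to $M$ as $t\to0$. Thus $M^t\in U$ for small $t$. For every $z\in Z$,
$$\sum_{i\in T}(\lambda_i+t\alpha_i)(M^tz)_i=\langle\lambda,\bar Mz\rangle+t\,g(z)>0.$$
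By hypothesis there is $z\in S_I(M^t)\cap W$. This point lies in $Z$ and makes the left-hand side zero, a contradiction.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm-core}.}
Since $S_\emptyset=S$, part (a) follows by applying Lemma~\ref{lem-step} at each step of the reduction.

(b) (\emph{Sufficiency}) If $\bar z\in S^\circ(\bar M)$, then $S_{\bar I}$ is Lipschitz-like at $(\bar M,\bar z)$ by Lemma~\ref{lem-mod}. As $S_{\bar I}(M)\subset S(M)$, the distance estimate follows.

(\emph{Necessity}) If $\bar z$ persists, then (a) applies to every closed ball $W$ of positive radius centered at $\bar z$. The core is closed and meets all these balls, so it contains $\bar z$.

Part (c) follows from (a) with $W=\R^d$ and from (b). \hfill$\Box$

\begin{lemma}\label{lem-full}
Let $z\in S(M)$ and $I=I(M)$. If $S$ is Lipschitz-like at $(M,z)$, then $S^\circ(M)=S(M)$. If $S^\circ(M)=S(M)$, then
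\begin{equation}\label{KI}
K_I=\{w\in K:\ M_Iw=0\}.
\end{equation}
\end{lemma}

\begin{proof}
If $S$ is Lipschitz-like at $(M,z)$, all points of $S(M)$ near $z$ persist. By Theorem~\ref{thm-core}(b) they vanish on $J(I)$. By convexity, so do all points of $S(M)$.

Now assume that $S^\circ(M)=S(M)$, and let $w\in K$ with $M_Iw=0$. Then $Mw\in V_I$, so Lemma~\ref{lem-term} gives $t>0$ and $w'\in K_I$ with $Mw'=-tMw$. The point $(w'+tw)/(1+t)$ lies in $S(M)$ and therefore vanishes on $J(I)$. Since $w'$ vanishes there too, so does $w$. Hence $w\in K_I$. The reverse inclusion is clear.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm-lip}.}
(a) Suppose that $\lip S(\bar M,\bar z)<\ell$. Then $\lip S(M,z)\le\ell$ at all nearby points $(M,z)$ of the graph. Fix such a point and put $I=I(M)$. For $M'\in\cM$, let $\pi(M')$ have the rows of $M$ on $I$ and the rows of $M'$ elsewhere. Lemma~\ref{lem-full} gives $z\in S^\circ(M)$ and
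$$S_I(M')=S(\pi(M'))\qquad\text{for all }M'\in\cM.$$
The map $\pi$ is nonexpansive and fixes $M$. By Lemma~\ref{lem-mod}, $\kappa(M,z)=\lip S_I(M,z)\le\ell$. This proves the inequality $\ge$ in \eqref{modulus}.

Conversely, suppose that $\kappa(M,z)<\ell$ at all points of the graph with $\|M-\bar M\|\le\eta$ and $\|z-\bar z\|\le\eta$. At each such point, Lemma~\ref{lem-mod} gives
\begin{equation}\label{calm}
\dist(z,S(M'))\le\ell\|M'-M\|\qquad\text{for all }M'\in\cM\text{ sufficiently near }M.
\end{equation}
We finish with a standard continuation argument. Put $\rho=\eta/(1+2\ell)$. Take $M^0,M^1\in\cM$ within $\rho$ of $\bar M$ and $z^0\in S(M^0)$ within $\rho$ of $\bar z$. Let $M^t=(1-t)M^0+tM^1$. The set of $t\in[0,1]$ satisfying
$$\dist(z^0,S(M^t))\le\ell t\|M^1-M^0\|$$
contains $0$, and it is closed because $\gph S$ is closed. Let $\tau$ be its largest element. The point of $S(M^\tau)$ nearest to $z^0$ is within $\rho+2\ell\rho=\eta$ of $\bar z$. If $\tau<1$, then \eqref{calm} at this point contradicts the maximality of $\tau$. So $\tau=1$, and $\lip S(\bar M,\bar z)\le\ell$.

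(b) Necessity is part of Lemma~\ref{lem-full}. Under the additional assumption, \eqref{full} forces $J_i=\emptyset$ for all $i\in\bar I$. Then $S=S_{\bar I}$, and Lemma~\ref{lem-mod} applies.

(c) Inequality \eqref{EB} implies Lipschitz-likeness, since $\|Mz\|\le\|z\|\,\|M-M'\|$ for $z\in S(M')$. In view of (b), it remains to derive \eqref{EB} from \eqref{full}. Write $I=\bar I$. By \eqref{KI} and Theorem~\ref{thm-RH}(b), for all $z\in K$ and $M\in\cM$,
$$\dist(z,K_I)\le h\|\bar M_Iz\|\le h\|Mz\|+h\|M-\bar M\|\,\|z_{J(I)}\|.$$
Since $\|z_{J(I)}\|\le\dist(z,K_I)$, we get $\dist(z,K_I)\le2h\|Mz\|$ whenever $\|M-\bar M\|\le1/(2h)$. Let $z'$ be the projection of $z$ onto $K_I$. As $\bar z\in K_I$, we have $\|z'-\bar z\|\le\|z-\bar z\|$. For $(M,z)$ near $(\bar M,\bar z)$, Theorem~\ref{thm-RH}(a) now yields
$$\dist(z,S(M))\le\|z-z'\|+\gamma\|Mz'\|\le\big(2h+\gamma+2\gamma h\|M\|\big)\|Mz\|.$$
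This proves \eqref{EB}. \hfill$\Box$

\medskip
We turn to Theorem~\ref{thm-random}. The solutions of all problems in a box form a union of up to $2^{|E|}$ convex pieces, so a union bound over the pieces would lose an exponential factor. We avoid this loss by counting the local minimizers of the norm on the union.

\begin{lemma}\label{lem-tube}
Let $Z$ be a closed convex subset of a Euclidean space, let $a_k,c_k$ $(k\in[r])$ be linear functionals on that space, and put
$$\cF=\{p\in\R^r:\ \text{some }z\in Z\text{ satisfies }a_k(z)=p_kc_k(z)\text{ for all }k\}.$$
Let $p_1,\dots,p_r$ be independent with densities bounded by $\phi_1,\dots,\phi_r$, and let $\varepsilon_k>0$. Then
$$\mathbb P\Big(p\notin\cF,\ \ \cF\cap\prod_k[p_k-\varepsilon_k,p_k+\varepsilon_k]\ne\emptyset\Big)\le\prod_k(1+2\phi_k\varepsilon_k)-1.$$
\end{lemma}

\begin{proof}
The set $\cF$ is $\sigma$-compact, so the event is Borel. Put $\theta_k=\phi_k\varepsilon_k$. We may assume that all $\theta_k<1/2$, since otherwise the bound is at least $1$. We may also assume that the densities are positive. To see this, mix each with a small multiple of a positive density obeying the same bound, and pass to the limit in total variation.

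The distribution function $F_k$ of $p_k$ then induces a homeomorphism of the projective line $\R\cup\{\infty\}$ onto the circle $\mathbb T=\R/\mathbb Z$. The variables $u_k=F_k(p_k)$ are independent and uniform on $\mathbb T$. For $u\in\mathbb T$, put
$$H_k(u)=\{z:\ a_k(z)=F_k^{-1}(u)\,c_k(z)\},\qquad D_k(u)=\bigcup_{|t|\le\theta_k}H_k(u+t).$$
When $F_k^{-1}(u)=\infty$, the equation is read as $c_k(z)=0$. The set $D_k(u)$ is the preimage under $(c_k,a_k)$ of two opposite closed sectors of angle less than $\pi$. So it is a union of two closed convex sets. Since $F_k$ is $\phi_k$-Lipschitz,
\begin{equation}\label{box}
\cF\cap\prod_k[p_k-\varepsilon_k,p_k+\varepsilon_k]\ne\emptyset\quad\Longrightarrow\quad Z\cap\bigcap_kD_k(u_k)\ne\emptyset.
\end{equation}

Let $Y$ be a finite union of closed convex sets, and let $\nu(Y)$ be the number of local minimizers of the norm on $Y$. A point of $Y$ is a local minimizer exactly when it is the least-norm point of every piece containing it. Hence $\nu(Y)$ is finite, $\nu(Y)\ge1$ if $Y\ne\emptyset$, and $\nu(Y)\le1$ if $Y$ is convex. This description also shows that all counts below are measurable in the parameters, because the least-norm points of the pieces are measurable \cite[Chapter~14]{RW}.

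\smallskip
{\sc Claim.} \emph{For every such $Y$ and every $k$,}
\begin{equation}\label{onestep}
\int_{\mathbb T}\nu\big(Y\cap D_k(u)\big)\,du\le\int_{\mathbb T}\nu\big(Y\cap H_k(u)\big)\,du+2\theta_k\,\nu(Y).
\end{equation}

We drop the index $k$. Let $O=\{z:a(z)=c(z)=0\}$. This set is contained in every $H(u)$. Each $z\notin O$ lies in $H(u)$ for exactly one value $u=\omega(z)$, and $\omega$ is continuous outside $O$.

Let $\nu_0(t)$ count the local minimizers on $Y\cap H(t)$ that lie in $O$. Let $\nu_\pm(t)$ count the local minimizers $z\notin O$ on $Y\cap D(t\pm\theta)$ with $\omega(z)=t$. All these points are local minimizers on $Y\cap H(t)$. A point counted by both $\nu_+(t)$ and $\nu_-(t)$ is a local minimizer on $Y$, because $D(t+\theta)\cup D(t-\theta)$ is a neighborhood of it. This can happen for only finitely many $t$. Therefore
\begin{equation}\label{count}
\nu_0(t)+\nu_+(t)+\nu_-(t)\le\nu\big(Y\cap H(t)\big)\qquad\text{for almost all }t.
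\end{equation}

Now let $z$ be a local minimizer on $Y\cap D(u)$. If $z\in O$, it is counted by $\nu_0(u)$. If $\omega(z)=u-\theta$, it is counted by $\nu_+(u-\theta)$, and if $\omega(z)=u+\theta$, by $\nu_-(u+\theta)$. Otherwise $\omega(z)$ lies in the open arc $(u-\theta,u+\theta)$. Then $D(u)$ is a neighborhood of $z$, and $z$ is a local minimizer on $Y$. Each local minimizer on $Y$ occurs in this last way for a set of $u$ of measure at most $2\theta$. Integrating over $u$, and using translation invariance on $\mathbb T$ together with \eqref{count}, we obtain \eqref{onestep}.

\smallskip
Apply the claim successively to $u_1,\dots,u_r$, each time with the other variables fixed. This gives
$$\mathbb E\,\nu\Big(Z\cap\bigcap_kD_k(u_k)\Big)\le\sum_{G\subset[r]}\Big(\prod_{k\in G}2\theta_k\Big)\,\mathbb E\,\nu\Big(Z\cap\bigcap_{k\notin G}H_k(u_k)\Big).$$
The sets on the right are convex, so each expectation there is at most $1$. The one for $G=\emptyset$ equals $\mathbb P(p\in\cF)$. By \eqref{box}, the box meets $\cF$ with probability at most
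$$\mathbb P(p\in\cF)+\prod_k(1+2\theta_k)-1.$$
The box certainly meets $\cF$ when $p\in\cF$. Subtracting the probability of this event proves the lemma.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm-random}.}
Assume first that $K$ is compact. Let $\widehat M$ be $\bar M$ with the entries in $E$ replaced by zeros. The solvable matrices form a set $\cF\subset\R^E$ as in Lemma~\ref{lem-tube}, with
$$Z=\Big\{(z,w)\in K\times\R^E:\ (\widehat Mz)_i+\sum_{j\in J_i}w_{ij}=0\text{ for all }i\Big\},$$
$a_{ij}=w_{ij}$ and $c_{ij}=z_j$. By strict separation, $M$ is unsolvable exactly when some $\lambda$ satisfies $\langle\lambda,Mz\rangle\ge1$ on $K$. So the unsolvable matrices also form a set of this type, with
$$Z=\Big\{(\lambda,w)\in\R^l\times\R^E:\ \langle\lambda,\widehat Mz\rangle+\sum_{(i,j)\in E}w_{ij}z_j\ge1\text{ for all }z\in K\Big\},$$
$a_{ij}=w_{ij}$ and $c_{ij}=\lambda_i$.

If the box contains matrices of both kinds, it meets the class to which $M$ does not belong. Put $s=\sum_e\phi_e\varepsilon_e$. Two applications of Lemma~\ref{lem-tube} bound the probability by $2(e^{2s}-1)$. By convexity this is at most $5s$ for $s\le1/5$, since $2(e^{2/5}-1)<1$. For $s>1/5$ there is nothing to prove.

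For general $K$, if the event occurs for $K$, then it occurs for $\{z\in K:\|z\|\le R\}$ for all large integers $R$. Fatou's lemma completes the proof. \hfill$\Box$

\medskip
The following examples concern the sharpness of the three theorems.

\begin{example}
The hypothesis on $K$ in Theorem~\ref{thm-core}(c) is needed. Let
$$K=\{z\in\R^3:\ z_2,z_3\ge0,\ z_2z_3\ge(z_1-1)^2\},$$
with the equation $z_2=pz_1$ and nominal value $p=0$. The core is empty. However, $(1,0,0)$ is a solution for $p=0$, and $(\operatorname{sign}p,|p|,4/|p|)$ is a solution for $p\ne0$.
\end{example}

\begin{example}\label{ex-curv}
For general convex sets, \eqref{full} alone does not imply Lipschitz-likeness. Let $K=\{z\in\R^2:z_2\ge|z_1|^q\}$ with $q>1$, and take the same equation. At $p=0$, the solution set and the core both equal $\{0\}$. For $p\neq0$, the solution set is the segment from $0$ to $\operatorname{sign}(p)|p|^{1/(q-1)}(1,p)$. The solution map is Lipschitz-like at the origin exactly when $q\le2$.
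\end{example}

\begin{example}
Theorem~\ref{thm-random} is optimal up to the constant. Let $C=\{1\}$, $Q=[0,1]^r$, let $B$ be the identity, and let the $r$ entries of the column $A$ be independent and uniform on $[0,1]$. For $\varepsilon_e=\varepsilon\le1/2$, the probability in question is $1-(1-2\varepsilon)^r\ge1-e^{-2r\varepsilon}$.
\end{example}

\section{Split Feasibility Problems}\label{sec-sfp}

Fix $\bar A\in\R^{m\times n}$ and a pattern $E\subset[m]\times[n]$. For matrices $A$ that agree with $\bar A$ outside $E$, put
$$S_1(A)=\{x\in C:\ Ax\in Q\}.$$
Run the reduction with $K=C\times Q$, $\bar M=[\bar A,\,-\mathrm{Id}]$ and the pattern $E$. Let $\bar J=J(\bar I)\subset[n]$.

\begin{theorem}\label{thm-sfp}\leavevmode
\begin{itemize}
\item[\rm(a)] A point $\bar x\in S_1(\bar A)$ persists if and only if $\bar x_{\bar J}=0$. In that case $\dist(\bar x,S_1(A))=O(\|A-\bar A\|)$.
\item[\rm(b)] Suppose that $C$ is bounded, or that $C$ and $Q$ are polyhedral. Then $S_1(A)\ne\emptyset$ for all admissible $A$ near $\bar A$ if and only if some point of $S_1(\bar A)$ vanishes on $\bar J$.
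\item[\rm(c)] Suppose that $C$ and $Q$ are polyhedral, and let $\bar x\in S_1(\bar A)$. Then $S_1$ is Lipschitz-like at $(\bar A,\bar x)$ if and only if every point of $S_1(\bar A)$ vanishes on $\bar J$.
\item[\rm(d)] If $\bar A$ is rational and $C,Q$ are given by rational linear inequalities, then $\bar J$ can be computed, and the conditions in {\rm(b)} and {\rm(c)} decided, in polynomial time.
\end{itemize}
\end{theorem}

This leads to a counterpart of Robinson's theorem~\cite{Rob77} for arbitrary patterns.

\begin{theorem}\label{thm-lp}
Consider a rational linear program $\min\{\langle c,x\rangle:Ax\ge b,\ x\ge0\}$ in which a prescribed set of entries of $(A,b,c)$ is uncertain. One can decide in polynomial time whether all nearby programs have optimal solutions. If they do, one can compute in polynomial time the upper and lower limits of the optimal value as the perturbation $\Delta$ tends to zero. If the two limits agree, the optimal value changes by $O(\|\Delta\|)$.
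\end{theorem}

These results depend on the uncertain entries varying independently.

\begin{theorem}\label{thm-hard}
Let $C,Q$ be rational polyhedra. Let each entry of $A(p)$ be a rational constant or one of the parameters $p_k$, with each parameter occupying two entries. Deciding whether $S_1(A(p))\ne\emptyset$ for all $p$ near $0$ is co-NP-hard.
\end{theorem}

\begin{example}
With tied entries, solvability no longer implies the existence of a persistent solution. Let $C=\{x\in\R^2_+:x_1+x_2=1\}$, $Q=\R_-\times\R_+$ and $A(p)=\operatorname{diag}(p,p)$. The solution set is $\{(0,1)\}$ for $p>0$, all of $C$ for $p=0$, and $\{(1,0)\}$ for $p<0$.
\end{example}

\noindent\textbf{Proof of Theorem~\ref{thm-sfp}.}
We have $S([A,-\mathrm{Id}])=\{(x,Ax):x\in S_1(A)\}$ and
$$\|A'x'-Ax\|\le\|A'\|\,\|x'-x\|+\|A'-A\|\,\|x\|.$$
Hence persistence, its Lipschitz rate, and Lipschitz-likeness are equivalent for $S$ and $S_1$. Parts (a)--(c) follow from Theorems~\ref{thm-core} and~\ref{thm-lip}. When $C$ is bounded, we use Theorem~\ref{thm-core}(a) with a sufficiently large ball $W$.

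For (d), write $K_I=\{z:Gz\le g\}$. If $K_I$ is empty, the reduction ends at $[m]$. Otherwise, by linear programming duality, $\lambda\in V_I$ satisfies \eqref{mult} for $\bar M$ exactly when there is $\mu\ge0$ with
$$G\T\mu+\bar M\T\lambda=0,\qquad\langle g,\mu\rangle\le0.$$
Adding in turn the constraints $\lambda_i=1$ and $\lambda_i=-1$ for $i\notin I$, we find a multiplier, or show that none exists, by solving at most $2m$ systems of linear inequalities. There are at most $m$ steps. The coefficients do not grow, since only the support of $\lambda$ is passed to the next step. The condition in (b) is one more linear feasibility problem. The condition in (c) is checked by minimizing and maximizing each $x_j$, $j\in\bar J$, over $S_1(\bar A)$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm-lp}.}
The program amounts to minimizing $t$ over the solutions of the polyhedral (SFP)
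$$(x,\tau,t)\in\R^n_+\times\{1\}\times\R,\qquad Ax-\tau b\ge0,\quad t-\langle c,x\rangle\ge0.$$
Each datum occupies one entry here. The dual program has an encoding of the same kind. All nearby programs have optimal solutions exactly when both systems stay solvable, and Theorem~\ref{thm-sfp} decides this.

Suppose that they do. Let $v(\Delta)$ be the optimal value, and let $v^+$ be the minimum of $t$ over the primal core. The core is a nonempty polyhedron on which $t\ge v(0)$, so $v^+$ is attained and computable in polynomial time. A minimizer persists at a Lipschitz rate, whence
$$v(\Delta)\le v^++O(\|\Delta\|).$$
If $\alpha>\limsup_{\Delta\to0}v(\Delta)$, then Theorem~\ref{thm-core}(a) with $W=\{t\le\alpha\}$ gives $v^+\le\alpha$. Thus $v^+$ is the upper limit. By strong duality, the same argument for the dual program gives the lower limit $v^-$ and the estimate $v(\Delta)\ge v^--O(\|\Delta\|)$. Since $v^-\le v(0)\le v^+$, the last assertion follows. \hfill$\Box$

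\medskip
\noindent\textbf{Proof of Theorem~\ref{thm-hard}.}
Let $G$ be a symmetric rational $r\times r$ matrix. Put
$$C=\{(\tau,x,u)\in\{1\}\times\R^r\times\R^r:\ u\le Gx\},\qquad Q=\{0\}^r\times\R_+,$$
and $A(p)(\tau,x,u)=(\tau p-x,\langle p,u\rangle)$. Each $p_k$ occupies two entries. The problem is solvable exactly when some $u\le Gp$ satisfies $\langle p,u\rangle\ge0$. This always holds if $p$ has a negative coordinate. For $p\ge0$, it holds if and only if $\langle p,Gp\rangle\ge0$. So all problems with small $p$ are solvable exactly when $G$ is copositive. Testing copositivity is co-NP-complete~\cite{MK}. \hfill$\Box$

\section{Conclusion}\label{sec-con}

For every pattern of uncertain entries, a finite iteration of the dual test of~\cite{HXY} identifies the persistent solutions of (SEP) and (SFP) and yields the exact Lipschitz modulus of the solution map. For bounded or polyhedral sets it also decides whether nearby problems are solvable, and for rational polyhedral data it runs in polynomial time. Noise confined to the pattern is enough to keep a problem at an inverse-polynomial distance from a change of solvability, with high probability.

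Two questions remain. Formula \eqref{modulus} involves neighboring points, and Example~\ref{ex-curv} shows that a criterion stated at the reference point alone must take curvature into account. It would be useful to have one for semidefinite and second-order cone constraints. Also, Theorem~\ref{thm-hard} leaves room for efficient tests for special families of tied entries, such as Toeplitz matrices.

\end{document}
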